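# Learning Regular Languages from an Optimal Number of Simple Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis (2001) proved that a regular language with $n$ states can be identified exactly, with confidence $1-\delta$, from $O(n^{4+\alpha}\log(1/\delta))$ simple positive examples in time $O(n^{5+\alpha}\log(1/\delta))$, for any $\alpha>0$. We show that *$O(n\log(n/\delta))$ examples and time $O(n^{3+\alpha}\log(1/\delta))$ are enough*. We also show that every learner needs $\Omega(n\log n)$ positive examples, so our sample size is optimal for constant or inverse polynomial $\delta$. The method extends to unambiguous automata. Up to any prescribed word length, it extends to every class with a polynomial membership test, including context-free grammars.

**Keywords:** grammatical inference, positive examples, Kolmogorov complexity, sample complexity, list decoding

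## 1. Introduction

A grammar must often be inferred from correct sentences alone. Such data never contradict a hypothesis that is too large, and Gold (1967) deduced that the regular languages cannot be identified from arbitrary positive presentations. One can respond by restricting the target class, as Angluin (1982) did, or by assuming something about the source of the examples. Three assumptions of the second kind are relevant here.

- The source may be a *stochastic model*. Clark and Thollard (2004) learn regular languages under distributions generated by a class of stochastic automata. Vitányi and Chater (2017) treat computable sources, in the limit and without time bounds.
- The source may be *designed for the target*. Medvedev et al. (2026) learn circuits from a training distribution that encodes them. Such a distribution is chosen freely and need not be supported by the positive examples.
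- The source may favour examples that are *simple* in the sense of Kolmogorov complexity (Li & Vitányi, 1991; Denis, D'Halluin & Gilleron, 1996). Parekh and Honavar (2001) learn deterministic automata from simple examples of both signs. Denis (2001) showed that simple positive examples suffice.

We work in the model of Denis, without change. His algorithm fills a table of frequent prefixes and suffixes. It uses $O(n^{4+\alpha}\log(1/\delta))$ examples and time $O(n^{5+\alpha}\log(1/\delta))$, and we know of no later improvement. Our main result is that *$\Theta(n\log n)$ simple positive examples are necessary and sufficient to learn the regular languages with $n$ states, and that this number can be reached in nearly cubic time*.

The learner reads a description of the target from the frequencies of its words. Encoding a target in examples is an old idea, discussed under the name of collusion by Denis (2001, Section 2.3). Three obstacles arise in the present model.

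1. Only words of the unknown language are available, and the intended frequencies account for a small part of an uncomputable distribution. We use hashing and list decoding.
2. A finite target may have too few words to carry its description, and too many for all of them to be drawn. We show that a short hint lets the learner restore the missing words.
3. Decoding also produces false hypotheses. We order the hypotheses so that each one preferred to the target is refuted by a small positive sample.

Section 3 recalls the model. Section 4 deals with the completion of finite languages and Section 5 with decoding. The upper and lower bounds are proved in Section 6.

Denis asked how far beyond regular languages the model reaches. As a further application, we show that every class with a polynomial membership test is exactly learnable up to a prescribed word length. For context-free grammars this restriction on length is unavoidable.

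## 2. Preliminaries

### 2.1. Words and automata

Let $\Sigma=\{0,1\}$ and let $\lambda$ be the empty word. We write $\prec$ for the order by length and then lexicographically, and $<$ for the dictionary order, in which a word precedes its extensions. Let $L^{\le m}$ be the set of words of $L$ of length at most $m$.

Let $\mathrm{num}(x)$ be the integer with binary expansion $1x$. For a sequence of words, $\mathrm{num}$ is defined likewise, after coding each letter and each end of word by two bits. To *pad* $x$ to a length $k>|x|$ is to replace it by $x10^{k-|x|-1}$.

The *number of states* of a nonempty regular language is that of its minimal trimmed deterministic automaton (DFA). The following facts about a language with at most $n$ states are classical.

- If it is finite, its words are shorter than $n$.
- If it is infinite, it has a word with length in $[n,2n)$, and it contains a set $uv^*w$ with $|u|,|w|<n$ and $1\le |v|\le n$.
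- It differs from any other such language on a word of length at most $2n$.

We write $\mathrm{code}(L)$ for a canonical transition table of the minimal DFA. For $n$ states, its length is between $n$ and $O(n\log 2n)$.

Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. Time is measured on a random access machine with logarithmic word size.

### 2.2. Kolmogorov complexity

Fix an additively optimal prefix machine $U$, and let $K(x\mid r)$ be the associated conditional complexity. We use the following standard facts (Li & Vitányi, 1993).

- We have $\sum_x2^{-K(x\mid r)}\le1$, and $2^{-K(x\mid r)}$ can be computably approximated from below.
- An integer $j\ge2$ has complexity at most $\log j+2\log\log j+O(1)$. If it is a power of two, its complexity is at most $2\log\log j+O(1)$.
- If a fixed program computes $x$ from $r,y_1,\dots,y_j$, with $j$ fixed, then $K(x\mid r)\le\sum_iK(y_i\mid r)+O(1)$.
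- If a fixed program enumerates, from $r$ and $y$, a set of at most $j$ strings, then each of them has complexity at most $K(y\mid r)+2\log j+O(1)$ given $r$.

## 3. The model of simple positive examples

A *representation scheme* assigns a language $L_r$ to certain strings $r$. It must be decidable in polynomial time whether $r$ is a representation and whether $x\in L_r$. The *size* of a language is the length of its shortest representation. Until Section 6.1, representations are DFAs.

**Definition 1** (Denis, 2001). For nonempty $L=L_r$, let $\mu_r$ be the probability distribution on $L$ proportional to $2^{-K(x\mid r)}$. A class is *probably exactly (PEC) learnable from simple positive examples* if some algorithm, given $l$, $\delta$ and independent draws from $\mu_r$, outputs a representation of $L$ with probability at least $1-\delta$, in time polynomial in $l$ and $1/\delta$. This must hold for every nonempty $L$ of size at most $l$ and every representation $r$ of $L$.

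A draw takes unit time. The learner reads an example from left to right, one letter per step, and may abandon it. We assume $\delta\le1/2$. As in Denis's algorithm, constants may depend on $U$ and on the scheme.

**Lemma 1.**

1. *There is a constant $C\ge 1$ such that $2^{-K(x\mid r)}\le\mu_r(x)\le C2^{-K(x\mid r)}$ for all $x\in L_r$.*
2. *Suppose a fixed program, given $r$ and $y$, outputs finitely many words $x\in L_r$ with positive rational weights $P(x)$ of sum at most 1. Then $\mu_r(x)\ge c\,2^{-K(y\mid r)}P(x)$, where $c>0$ is independent of $r$, $y$ and $x$.*

**Proof:** The first word of $L_r$ has bounded complexity given $r$. Hence the normalizing sum lies between a positive constant and 1, which gives item 1 (this is Lemma 2 of Denis, 2001). For item 2, describe $x$ by a shortest program for $y$ followed by a Shannon–Fano codeword of length $\lceil\log(1/P(x))\rceil$. □

We also use two sampling bounds without further comment. If each of $m$ events has probability at least $\varepsilon$, then $O(\varepsilon^{-1}\log(m/\delta))$ draws hit them all with probability at least $1-\delta$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(m/\delta))$ draws estimate the probabilities of $m$ events within $\varepsilon$, with the same confidence.

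## 4. Completing finite languages from dense samples

The sorted list of the words accepted by a small acyclic DFA is repetitive. We exploit this by running the halving strategy (Littlestone, 1988) on copy offsets in the style of Ziv and Lempel (1977).

If $u$ is the longest common prefix of $x$ and $y=uv$, the *edit* from $x$ to $y$ is the pair $(|x|-|u|,v)$. Applying an edit $(j,v)$ to a word of length at least $j$ deletes its last $j$ letters and appends $v$.

**Definition 2.** Given a sequence of words $x_1,x_2,\dots$, put $x_0=\lambda$ and let $e_i$ be the edit from $x_{i-1}$ to $x_i$. Define sets $E_i\subseteq\{1,\dots,i-1\}$, starting with $E_1=\emptyset$, as follows.

- Each $o\in E_i$ *votes* for the result of applying $e_{i-o}$ to $x_{i-1}$, if this is defined. Let $\pi_i(x)$ be the fraction of $E_i$ voting for $x$, or 0 if $E_i$ is empty.
- If $\pi_i(x_i)>0$, then $E_{i+1}$ consists of the offsets that voted for $x_i$.
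- Otherwise $i$ is *exceptional*, and $E_{i+1}=\{1,\dots,i\}$.

Note that $\pi_i$ depends only on $x_1,\dots,x_{i-1}$, and that $\sum_x\pi_i(x)\le1$.

**Lemma 2.** *If $L=\{x_1<\dots<x_s\}$ has at most $n$ states, then at most $3n$ indices are exceptional, and*
$$\sum_{i\text{ not exceptional}}\log\frac1{\pi_i(x_i)}\le3n\log s .$$

**Proof:** The minimal trimmed DFA is acyclic. For each state $q$, let $u_q$ be the $<$-least word leading to $q$, and let $L_q$ be the language accepted from $q$. Call the words $u_q$ canonical. At most $n$ words of $L$ have only canonical prefixes. Any other word of $L$ has a shortest non-canonical prefix $u$. This prefix extends a canonical word by one letter, so there are at most $2n$ such prefixes. Thus $L$ is partitioned into at most $n$ singletons and $2n$ intervals $uL_q$, where $q$ is the state reached by $u$.

For such an interval we have $u_q<u$, and by acyclicity neither word is a prefix of the other. So $u_qL_q$ is an earlier interval of $L$, with the same edits between consecutive words. There is therefore an offset $o$, smaller than the first index of $uL_q$, such that $e_i=e_{i-o}$ at all indices of $uL_q$ but the first. After an exceptional index in $uL_q$, the offset $o$ is present, and it votes correctly until the interval ends. Each part of the partition thus contains at most one exceptional index.

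At a non-exceptional index, $\pi_i(x_i)=|E_{i+1}|/|E_i|$. The product of these ratios over a maximal stretch of such indices is at least $1/s$. Every stretch follows an exceptional index, so there are at most $3n$ stretches. □

Fix a rational $\alpha\in(0,1]$ and an integer $a\ge2$. For $s\ge2$ put $b(s)=\lceil(\alpha/4)\log s\rceil$.

**Definition 3.** In a finite language $L=\{x_1<x_2<\cdots\}$, the *cost* of $x_i$ is $\log(a/\pi_i(x_i))$, which is infinite if $i$ is exceptional. A set $Y\subseteq L$ is *$b$-dense* if, in every interval of at most $2ab$ words of $L$, the words missing from $Y$ have total cost at most $b$.

**Lemma 3.** *Let $S=O(n\log n)$, and let $L_r$ have at most $n$ states and at most $2S$ words. With probability at least $1-\delta$, a sample of $O(n\log(n/\delta))$ examples is $b(s)$-dense for all $s$ with $n\le s\le S$.*

**Proof:** Spread weight $1/2$ uniformly over the words of infinite cost. Spread weight $1/2$ over the others, if any, in proportion to their costs rounded up. By Lemma 2, there are at most $3n$ words of the first kind, and the rounded costs sum to $O(n\log n)$. By Lemma 1, every set of total cost greater than $b(n)$ has probability $\Omega(1/n)$. It suffices to hit all such sets that lie in an interval of at most $2ab(S)=O(\log n)$ words, and there are only $n^{O(1)}$ of them. □

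We now describe how missing words are guessed. Given $s\ge2$, write $b=b(s)$ and $\kappa=ab$. Let $X$ and $V$ be sequences of words. A *run* starts from $X$ and extends it by moves of two kinds:

- append the first unused entry of $V$; this move has weight 1;
- append a word $x$ with $|x|<s$ and $\pi(x)>0$, where $\pi$ is the vote after the current sequence; this move has weight $\pi(x)/a$.

The weight of a run is the product of the weights of its moves. For $j\le\kappa$, let $\mathrm{Ext}(X,V,j)$ be the set of sequences appended by runs of $j$ moves and weight at least $2^{-b}$. The runs of $j$ moves have total weight at most $(1+1/a)^{ab}\le4^b$. Hence at most $8^b$ of them reach the threshold, and
$$|\mathrm{Ext}(X,V,j)|\le8^b.\tag{1}$$

For a set $Y$, let $\mathrm{next}(X,Y)$ list in increasing order the first $\kappa$ words of $Y$ after the last entry of $X$. If $X$ is empty we start at the beginning of $Y$, and if fewer than $\kappa$ words remain we take them all.

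**Lemma 4.** *Let $L=\{x_1<x_2<\cdots\}$ have only words shorter than $s$, and let $X=(x_1,\dots,x_i)$.*

1. *If $Y$ is $b$-dense, $j\le\kappa$ and $i+j\le|L|$, then $(x_{i+1},\dots,x_{i+j})\in\mathrm{Ext}(X,\mathrm{next}(X,Y),j)$.*
2. *As $Y$ ranges over the $b$-dense sets, $\mathrm{next}(X,Y)$ takes at most $16^b$ values.*

**Proof:** For item 1, append the words of $Y$ by moves of the first kind and the missing words by moves of the second kind. If the missing words have total cost $t$, this run has weight $2^{-t}\ge2^{-b}$.

For item 2, consider the $2\kappa$ words of $L$ that follow $X$, or all of them if there are fewer. Let $G$ be the set of those missing from $Y$. Every cost is at least $\log a\ge1$, so $a^{-|G|}\ge2^{-b}$ and $|G|\le\kappa$. The second inequality shows that $G$ determines $\mathrm{next}(X,Y)$. The first shows that the number of possible $G$ is at most
$$2^b\sum_Ga^{-|G|}\le2^b(1+1/a)^{2ab}\le16^b.\qquad\square$$

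Cut $\{1,\dots,s\}$ into consecutive blocks $I_1,\dots,I_m$ of $\kappa$ indices, the last one possibly shorter. A *hint of size $s$* is a string coding a tuple $(s,p,\rho_1,\dots,\rho_m)$ with $0\le\rho_j<p\le s^{28}$. Since $m\le s/(ab)+1$, a hint can be written with at most
$$c_1(s/a+\log s)\tag{2}$$
bits, where the integer $c_1$ depends on $\alpha$ but not on $a$.

> **Algorithm $\mathcal C$**
>
> **Input:** a hint $(s,p,\rho_1,\dots,\rho_m)$ and a prefix tree for a set $Y$ of words shorter than $s$
>
> 1. Let $X$ be the empty sequence.
> 2. For $j=1,\dots,m$: if exactly one $\mathbf x\in\mathrm{Ext}(X,\mathrm{next}(X,Y),|I_j|)$ satisfies $\mathrm{num}(\mathbf x)\equiv\rho_j\pmod p$, append it to $X$; otherwise fail.
> 3. Fail if $X$ is not strictly increasing.
>
> **Output:** the set of entries of $X$

The modulus will be chosen to separate each block from everything it can be confused with, as in the syndrome compression of Sima, Gabrys and Bruck (2020). We must also control what happens when the hint is wrong.

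**Proposition 1.** *Let $s\ge2$ and let $L$ be a nonempty language whose words are shorter than $s$.*

1. *If $|L|=s$, one can compute from $L$ and $a$ a hint of size $s$ with which $\mathcal C$ outputs $L$ for every $b(s)$-dense $Y$.*
2. *From $L$, $a$ and any hint of size $s$, one can compute a set $W$ of at most $ab(s)$ words with the following property. If $Y$ is $b(s)$-dense, $\mathcal C$ outputs $F\ne L$, and the $<$-least word of $F\Delta L$ belongs to $L$, then this word belongs to $W$.*
3. *For fixed $a$, $\mathcal C$ runs in time $\tilde O(s^{3+3\alpha/4})$.*

**Proof:** When $I_j\subseteq\{1,\dots,|L|\}$, let $\mathbf x_j$ be the sequence of words of $L$ with ranks in $I_j$.

1. Consider the nonzero differences $\mathrm{num}(\mathbf x)-\mathrm{num}(\mathbf x_j)$, where $j\le m$, $X=\mathbf x_1\cdots\mathbf x_{j-1}$, $Y$ is $b$-dense and $\mathbf x\in\mathrm{Ext}(X,\mathrm{next}(X,Y),|I_j|)$. By (1) and Lemma 4, there are at most $s\,2^{7b}\le2^7s^3$ of them. Each has at most $2s^2+1$ bits, so their product has fewer than $2^9s^5\le s^{14}$ prime factors. Some prime $p\le s^{28}$ therefore divides none of them. Take the least one, and put $\rho_j=\mathrm{num}(\mathbf x_j)\bmod p$. By Lemma 4 and induction on $j$, the algorithm appends $\mathbf x_j$ at stage $j$.

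2. Say that $j$ *matches* if $\mathbf x_j$ is defined and $\mathrm{num}(\mathbf x_j)\equiv\rho_j\pmod p$. This does not depend on $Y$. Let $W$ consist of the words of $L$ with ranks in the first block that does not match. If all blocks match, let $W$ consist of the word of rank $s+1$, if it exists.

   Suppose $\mathcal C$ outputs $F\neq L$. By Lemma 4 and the uniqueness test, it appends the true blocks as long as they match. It cannot append the true block at the first mismatch. Thus the increasing enumerations of $F$ and $L$ first differ at a rank in that block, or at rank $s+1$ if all blocks match. If the least word of $F\Delta L$ belongs to $L$, it is the word of $L$ of this rank.

3. Weights do not increase along a run, so we may generate runs level by level and drop those below $2^{-b}$. There are $s$ levels in all, each with at most $8^b\le8s^{3\alpha/4}$ runs. For each run, the votes are at most $s$ words of length $O(s)$, and they are counted in time $\tilde O(s^2)$. □

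## 5. Reading simple strings from positive examples

We show that a language with enough words reveals every string that is simple given $r$. For a nonnegative function $\nu$ on a finite set and a nonempty subset $T$, define the *overlap*
$$\mathrm{ov}(\nu,T)=\sum_{\omega\in T}\min\bigl(\nu(\omega),1/|T|\bigr)\in[0,1].$$
The first lemma is a form of the Johnson bound.

**Lemma 5.** *Consider sets of size $N$ whose pairwise intersections have size at most $\theta N$. Let $\nu$ have total mass at most $m$. If $\theta\le\varepsilon^2/(2m)$ and $2m/\varepsilon$ is an integer, then fewer than $2m/\varepsilon$ of the sets have overlap at least $\varepsilon$ with $\nu$.*

**Proof:** Otherwise take $j=2m/\varepsilon$ such sets. Under $\min(\nu,1/N)$, their union has mass at least $j\varepsilon-\binom j2\theta>m$. □

The next lemma uses standard tools: code concatenation (Forney, 1966), a greedy design in the manner of Nisan and Wigderson (1994), and the interpolation method of Sudan (1997). See also Guruswami and Sudan (2000). We give the construction because we need it to be uniform in $g$.

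**Lemma 6.** *For integers $g\ge2$ and $k\ge1$, there are a set $\Gamma$ of at most $2^{36}g^{12}k$ points and subsets $T_z\subseteq\Gamma$, $z\in\Sigma^k$, computable from $g$ and $z$, such that for every $\nu$ of mass at most 1:*

1. *fewer than $2g^2$ strings $z$ satisfy $\mathrm{ov}(\nu,T_z)\ge g^{-2}$;*
2. *if $\nu$ is a table of empirical frequencies, the strings with $\mathrm{ov}(\nu,T_z)\ge1/g$ can be listed in time $g^{O(1)}\tilde O(k^3)$.*

**Proof:** Put $\theta=2^{-10}g^{-4}$ and $Q=3/\theta$. Let $\tau$ be least with $\tau2^\tau\ge k/\theta$, and put $q=2^\tau$ and $\ell=Q\tau$. Then $\tau q\le4k/\theta$.

We first choose $q$ words of length $\ell$ over $Q$ letters, one after another. Each letter of a new word is chosen to minimize the sum, over the earlier words, of 2 raised to the number of agreements so far. A uniformly random letter multiplies this sum by $1+1/Q$ on average. The final sum is therefore less than $q(1+1/Q)^\ell<2^{3\tau}$, so two of the words agree in at most $3\tau=\theta\ell$ places. Index the words by $\gamma\in\mathbb F_q$, and let $G_\gamma\subseteq[\ell]\times[Q]$ be their graphs.

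Let $f_z\in\mathbb F_q[t]$ have the consecutive $\tau$-bit pieces of $z$ as coefficients, the last piece being filled with zeros. Its degree is less than $k/\tau\le\theta q$. Define
$$\Gamma=\mathbb F_q\times[\ell]\times[Q],\qquad T_z=\bigcup_{\beta\in\mathbb F_q}\{\beta\}\times G_{f_z(\beta)} .$$
Then $|\Gamma|\le36k/\theta^3\le2^{36}g^{12}k$. The sets $T_z$ have size $q\ell$ and pairwise intersections of size at most $2\theta q\ell$. Item 1 follows from Lemma 5.

For item 2, put $\nu_\beta=q\,\nu(\beta,\cdot)$. Let $P$ be the set of pairs $(\beta,\gamma)$ such that $\nu_\beta$ has mass at most $4g$ and $\mathrm{ov}(\nu_\beta,G_\gamma)\ge1/(2g)$. By Lemma 5, $|P|\le16g^2q$. By Gaussian elimination, find a nonzero polynomial $R(t,y)$ vanishing on $P$, with degree at most $q/(8g)$ in $t$ and at most $128g^3$ in $y$. It exists because there are more than $|P|$ coefficients.

Suppose $\mathrm{ov}(\nu,T_z)\ge1/g$. This overlap is the average over $\beta$ of $\mathrm{ov}(\nu_\beta,G_{f_z(\beta)})$, so at least $q/(2g)$ of these terms are at least $1/(2g)$. At most $q/(4g)$ of the $\nu_\beta$ have mass above $4g$. Hence $R(t,f_z(t))$ has at least $q/(4g)$ roots. Its degree is less than $q/(8g)+128g^3\theta q=q/(4g)$, so it is zero.

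There are at most $128g^3$ polynomials $f$ with $R(t,f(t))=0$. The root-finding algorithm of Roth and Ruckenstein (2000) finds those of degree less than $q$ within $g^{O(1)}q^3$ field operations. It remains to compute the overlap for each. □

The learner does not know the words of the target, so it cannot directly identify them with points of $\Gamma$. We use a hash function of the type of Carter and Wegman (1979). Its key is read from the ranks of a few very frequent words.

**Proposition 2.** *For any representation scheme, there are a computable increasing sequence of powers of two $2\le A_d=2^{O(d)}$ and an algorithm $\mathcal D$ with the following properties. On input $d\ge1$, $k\ge1$ and $\delta$, it draws $2^{O(d)}(k+\sqrt k\log(1/\delta))$ examples from $\mu_r$, runs in time $2^{O(d)}\tilde O(k^3)\log(1/\delta)$, and outputs a set $Z\subseteq\Sigma^k$ of size $2^{O(d)}$. With probability at least $1-\delta$:*

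1. *every $z\in Z$ satisfies $K(z\mid r)\le K(k\mid r)+O(d)$;*
2. *if $L_r$ has at least $M=A_dk$ words of length at most $M^2$, then $Z$ contains every $z\in\Sigma^k$ with $K(z\mid r)\le d$.*

**Proof:** Put $g=2^{c_0d}$, where the integer $c_0$ is chosen at the end, and $A_d=2^{37}g^{12}$. Identify the set $\Gamma$ of Lemma 6 with $\{0,\dots,D-1\}$, so that $D\le M/2$. Let $B=\lceil M^{1/4}\rceil$.

A *key* is a triple $(p,u,v)$ of nonnegative integers below $B^{20}$, with $p\ge1$. It has 60 digits in base $B$, and it defines
$$h(x)=\bigl((u\,\mathrm{num}(x)+v)\bmod p\bigr)\bmod D .$$
Let $w_0\prec w_1\prec\cdots$ be the words of $L_r^{\le M^2}$, and let $\nu_h(\omega)$ be the total probability of those that $h$ maps to $\omega$.

> **Algorithm $\mathcal D$**
>
> **Input:** $d,k,\delta$
>
> 1. Draw $O((B^2+g^2)\log(B/\delta))$ examples. Number the distinct ones of length at most $M^2$ from 0, in the order $\prec$. Let $J$ be the set of numbers $j<B$ whose word has frequency at least $1/g$.
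> 2. Draw $O(g^2(D+\log(g/\delta)))$ new examples.
> 3. For each key with all its digits in $J$, form the empirical estimate $\hat\nu_h$ of $\nu_h$ from the new examples, and list the $z$ with $\mathrm{ov}(\hat\nu_h,T_z)\ge1/g$.
>
> **Output:** the union $Z$ of these lists

At most $g^{60}$ keys are tried, and at most $M^2+1$ letters of each example are read. With Lemma 6, this gives the stated resource bounds.

Each $w_j$ is computable from $r$ and $j$, so $\mu_r(w_j)=\Omega(B^{-2})$ for $j<B$. With probability at least $1-\delta$, both of the following hold.

- Step 1 draws every existing $w_j$ with $j<B$, so that it numbers them correctly, and it estimates their probabilities within $1/(2g)$.
- For every key tried and each of the $2^D$ subsets of $\Gamma$, the masses under $\hat\nu_h$ and $\nu_h$ differ by at most $1/(2g)$. All overlaps then differ by at most $1/(2g)$ as well.

We assume these events from now on.

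*Item 1.* If $j\in J$, then $\mu_r(w_j)\ge1/(2g)$. By Lemma 1, $w_j$ has complexity $O(d)$ given $r$, and so does its rank $j$. Define $\nu_h^*$ like $\nu_h$, with $2^{-K(x\mid r)}$ in place of $\mu_r(x)$. If $g>2C$, every string listed for $h$ satisfies
$$\mathrm{ov}(\nu_h^*,T_z)\ge\frac1{2Cg}>g^{-2}.$$
The strings with $\mathrm{ov}(\nu_h^*,T_z)>g^{-2}$ can be enumerated from $r$, $d$, $k$ and the 60 digits. By Lemma 6 there are fewer than $2g^2$ of them. This proves item 1.

*Item 2.* Let $K(z\mid r)\le d$. The product of the pairwise differences of $\mathrm{num}(w_0),\dots,\mathrm{num}(w_{M-1})$ has at most $M^4$ prime factors. By Chebyshev's estimate, $[M,M^5)$ contains more than $M^4$ primes. So these $M$ integers are distinct modulo some prime $p$ in that range.

For uniform $u,v$ modulo $p$, the values $h(w_0),\dots,h(w_{M-1})$ are pairwise independent. Each equals a given point $\omega$ with probability at least $\lfloor p/D\rfloor/p\ge1/(2D)$. The number $N_\omega$ of those equal to $\omega$ thus has mean at least 1, and
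$$\Pr[N_\omega>0]\ge\frac{(\mathbb EN_\omega)^2}{\mathbb EN_\omega+(\mathbb EN_\omega)^2}\ge\frac12 .$$
Hence, for some key, these values cover at least half of $T_z$.

A program independent of $c_0$ can, from $r$, $z$ and $g$, find the first such key and give weight $1/|T_z|$ to one preimage of each covered point. The pair $(z,g)$ has complexity at most $d+2\log\log g+O(1)$ given $r$. By Lemma 1, the overlap $\mathrm{ov}(\nu_h,T_z)$, and also $\mu_r(w_j)$ for each digit $j$ of this key, are at least
$$c\,2^{-d}(\log g)^{-2}=c\,2^{-d}(c_0d)^{-2},$$
where $c>0$ is independent of $c_0$ and $d$. Choose $c_0$ so that, for all $d\ge1$, this quantity is at least $2/g$ and $g>2C$. Then the key is tried and $z$ is listed. □

## 6. Learning regular languages from an optimal number of examples

**Theorem 1.** *For every $\alpha>0$ there is an algorithm with the following property. Let $L$ be a nonempty regular language with at most $n$ states, and let $r$ represent any DFA for $L$. Given $n$ and $\delta$, the algorithm draws $O(n\log(n/\delta))$ examples from $\mu_r$, runs in time $O(n^{3+\alpha}\log(1/\delta))$, and outputs the minimal DFA of $L$ with probability at least $1-\delta$.*

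**Proof:** We may take $\alpha\le1$ rational.

*Constants.* For $d\ge1$, consider two strings:

- $z_1$ is $\mathrm{code}(L)$, padded to the least power of two above its length;
- $z_2$ is the hint of Proposition 1(1) for $L$ and $a=8c_1A_d$, padded to the largest power of two not exceeding $|L|/A_d$.

Whenever they are defined, fixed programs compute them from $r$ and $d$. Their complexities given $r$ are thus at most $2\log d+O(1)$. Fix $d$ for which this bound is at most $d$, and put $A=A_d$ and $a=8c_1A$.

By increasing $n$, we may assume that it is a power of two above a suitable constant. Let $k^*=\Theta(n\log n)$ be a power of two exceeding the lengths of the codes of all languages with at most $n$ states. Put $S=Ak^*$.

Write $F\lhd F'$ if the $<$-least word of $(F\Delta F')^{\le2n}$ exists and belongs to $F'$. This is the lexicographic order on characteristic vectors.

> **Learning algorithm**
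>
> **Input:** $n,\delta$
>
> 1. For each power of two $k\le k^*$, run $\mathcal D(d,k,\delta/(3\log 2k^*))$. Let $Z$ be the set of all outputs, with their padding removed.
> 2. Draw $O(n\log(n/\delta))$ examples, and let $Y$ be the set of those shorter than $n$.
> 3. Form the following *candidates*:
>    - (a) $Y$ itself, if $|Y|\le n$;
>    - (b) the output of $\mathcal C$ on $z$ and $Y$, for each hint $z\in Z$ of size in $(n,S]$, provided its words are shorter than $n$;
>    - (c) the language of each DFA with at most $n$ states coded in $Z$.
> 4. Draw $O(n\log(n/\delta))$ new examples. Delete each candidate that omits a new example of length at most $2n$.
>
> **Output:** the minimal DFA of the $\lhd$-least remaining candidate

By the facts of Section 2.1, distinct candidates differ on a word of length at most $2n$. So $\lhd$ orders them totally.

By Proposition 2, Lemma 3, and Lemma 1 applied to uniform weights, the following hold together with probability at least $1-2\delta/3$:

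- all calls to $\mathcal D$ satisfy both items of Proposition 2;
- if $|L|\le n$, then $Y=L$;
- if $|L|\le2S$, then $Y$ is $b(s)$-dense for all $n\le s\le S$.

Assume that they do. Then $Z$ has $O(\log n)$ elements, each of complexity $O(\log\log n)$ given $r$.

*The target is a candidate.* If $|L|\le n$, it has type (a).

If $n<|L|=s\le S$, let $k$ be the largest power of two with $M=Ak\le s$. Then $k\le k^*$ and $M>s/2$. By (2), the hint has length at most $s/(8A)+c_1\log s<k$, since $n$ is large. So $z_2$ is defined. The language has $s\ge M$ words, all shorter than $s\le M^2$. Hence $\mathcal D$ finds $z_2$, and $L$ has type (b) by Proposition 1.

If $|L|>S$, let $k=|z_1|\le k^*$ and $M=Ak\le S$. The language has fewer than $k$ states. If it is finite, it has more than $M$ words, all shorter than $k$. If it is infinite, it contains $M$ words $uv^iw$, $0\le i<M$, of length at most $(M+1)k\le M^2$. In both cases $\mathcal D$ finds $z_1$, and $L$ has type (c).

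*Preferred candidates are refuted.* We claim that every candidate $F\lhd L$ satisfies
$$\mu_r(L^{\le2n}\setminus F)=\Omega(1/n).\tag{3}$$
One word of complexity $O(\log\log n)$ in this set is enough, since its probability is $(\log n)^{-O(1)}$.

If $F$ has type (c), the least word of $(F\Delta L)^{\le2n}$ is such a word. Indeed, it is computable from $r$, the power of two $n$, and an element of $Z$. For types (a) and (b) there are four cases.

- If $L$ is infinite, take its first word with length in $[n,2n)$.
- If $L$ is finite and $|L|\ge2|F|$, Lemma 1 with uniform weights gives $\mu_r(L\setminus F)=\Omega(1)$.
- If $|L|<2|F|$ and $F$ has type (a), then $|L|<2n$. Every word of $L$ has probability $\Omega(1/n)$, and $F$ omits one.
- If $|L|<2|F|$ and $F$ has type (b), then $|L|<2S$ and Proposition 1(2) applies. The least word of $F\Delta L$ lies in a set of $O(\log n)$ words computable from $r$ and an element of $Z$. It therefore has complexity $O(\log\log n)$.

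This proves (3). With probability at least $1-\delta/3$, step 4 deletes every candidate $F\lhd L$. It never deletes $L$, so the output is correct.

*Resources.* Summing over $k$, step 1 draws $O(k^*+\sqrt{k^*}\log(n/\delta))=O(n\log(n/\delta))$ examples and takes time $\tilde O(n^3)\log(1/\delta)$. Step 3 takes time $\tilde O(n^{3+3\alpha/4})$. Steps 2 and 4 take time $\tilde O(n^2)\log(1/\delta)$.

Each candidate is given by a DFA with at most $n$ states or by a prefix tree with $\tilde O(n^2)$ nodes. The accessible part of the product of two of them has $\tilde O(n^2)$ states. They are compared under $\lhd$ by computing the distances to the states where they disagree and then choosing letters greedily. These comparisons and the final minimization take time $\tilde O(n^2)$. □

The matching lower bound holds even if the distributions are chosen to help the learner and time is unlimited.

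**Theorem 2.** *Assign to each nonempty language $L$ with at most $n$ states an arbitrary distribution on $L$. If a learner draws at most $t$ examples and identifies each such $L$ with probability at least $1/2$, then $t=\Omega(n\log n)$.*

**Proof:** In the minimal DFA of a nonempty subset of $\Sigma^m$, at most $\min(2^i,2^{2^{m-i}})$ states are reached by words of length $i$. Use the first bound when $m-i>\log m-1$ and the second otherwise. This gives $O(2^m/m)$ states, a known estimate (Champarnaud & Pin, 1989). We can therefore choose $N=2^m=\Theta(n\log n)$ so that all $2^N-1$ nonempty subsets of $\Sigma^m$ have at most $n$ states.

Suppose $t\le N/8$. We may assume that exactly $N/8$ examples are drawn. Given the multiset $H$ of examples, their order is uniform whatever the target. So the probability $P(L\mid H)$ of outputting $L$ does not depend on the target. Summing the success probabilities over all targets gives
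$$\frac{2^N-1}2\le\sum_H\sum_LP(L\mid H)\le\binom{9N/8}{N/8}\le(9\mathrm e)^{N/8}<2^{0.6N},$$
which is false for large $N$. □

### 6.1. Other representation classes

Proposition 2 does not use automata. For general representations we cannot test inclusion, but the learner can decode the words that separate its hypotheses.

**Theorem 3.** *For every representation scheme there is an algorithm which, given $l$ and $\delta$, draws $\tilde O(l)\log(1/\delta)$ simple positive examples and runs in time polynomial in $l$ and $\log(1/\delta)$. For every nonempty target $L$ of size at most $l$, it outputs with probability at least $1-\delta$ one of the following:*

- *a representation of length at most $\mathrm{size}(L)$ that agrees with $L$ on all words of length at most $l$;*
- *the list of the words of $L^{\le l^2}$, and this only if there are $\tilde O(l)$ of them.*

**Proof:** Assume $l\ge4$, and let $k$ be the least power of two above $l$. Call a representation *correct* if it agrees with $L$ on all words shorter than $k$. The $\prec$-first correct representation $h^*$ has length at most $\mathrm{size}(L)$ and is computable from $r$ and $k$. Padded to length $k$, it has complexity at most $d_1=O(\log\log l)$ given $r$.

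Let $H$ be the set of representations obtained by running $\mathcal D(d_1,k,\delta/3)$ and removing the padding. For $h\in H$, consider the first word shorter than $k$ in $L\setminus L_h$ and the first in $L_h\setminus L$, when they exist. By Proposition 2(1), these *witnesses* have complexity at most $d_2=O(\log\log l)$ given $r$, with or without padding. We take $d_2\ge d_1$. Let $W$ be the output of $\mathcal D(d_2,k,\delta/3)$ with its padding removed, and put $M=A_{d_2}k=\tilde O(l)$.

Draw $\tilde O(l)\log(1/\delta)$ more examples, and let $Y$ be the set of those of length at most $l^2$. Each of the first $M$ words of $L$ has probability $\Omega(1/(M\log^2M))$. So with probability at least $1-\delta/3$, the set $Y$ contains the first $\min(M,|L^{\le l^2}|)$ words of $L$, as well as all the witnesses that lie in $L$.

If $|Y|<M$, then $Y=L^{\le l^2}$, and we output it. Otherwise Proposition 2(2) applies to both calls, so $h^*\in H$ and all witnesses belong to $W$. Keep the $h\in H$ with $Y\subseteq L_h$. Each of them accepts every word of $L$ shorter than $k$, and each incorrect one also accepts a word of $W\setminus L$. The correct ones are therefore exactly those minimizing $|L_h\cap W|$. Output the $\prec$-first of them, which is $h^*$. □

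In particular, context-free languages are exactly learnable up to any prescribed length, in time polynomial in that length and in the size of the grammar. The restriction on length disappears for unambiguous automata, which can be exponentially smaller than DFAs.

**Corollary 1.** *Regular languages represented by unambiguous finite automata are PEC learnable from simple positive examples.*

**Proof:** We may assume that $l$ is large. Apply Theorem 3 with $l^2$ in place of $l$. Two inequivalent unambiguous automata with at most $l$ states differ on a word of length less than $2l$ (Stearns & Hunt, 1985). So an output of the first kind is exact. By pumping, an infinite target has at least $l^3-1$ words of length at most $l^4$, which is more than $\tilde O(l^2)$. A list is thus output only for a finite target. It is then the whole language, and we return its prefix tree. □

### 6.2. Miscellaneous remarks

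- Theorems 1–3 hold for every reference machine. Only their constants depend on it, and those of Theorems 1 and 3 are very large.
- Denis (2001, Sections 1 and 6.1) suggested that positive examples might rule out collusion. Proposition 2 shows that they do not. Unlike his algorithm, ours makes no claim to cognitive plausibility.
- The length bound in Theorem 3 is necessary for context-free grammars. The languages $\{0^{2^j}\}$ and $\{0^{2^j+1}\}$ have grammars of size polynomial in $j$, and no learner can tell their examples apart in fewer than $2^j$ steps.

Finally, Corollary 1 cannot be extended to all nondeterministic automata for every reference machine.

**Proposition 3.** *For some additively optimal prefix machine, regular languages represented by nondeterministic automata are not PEC learnable from simple positive examples.*

**Proof:** Let $P_j\ge2^j$ be the product of the first $j$ primes, and let $L_j=\{\lambda\}\cup\{0^i:P_j\nmid i\}$. Let $r_j$ represent the usual automaton for $L_j$, with one cycle per prime. Making all its states accepting gives a representation $r_j'$ of $0^*$. Both have length polynomial in $j$, and each determines $j$.

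Let $\phi_j$ be the computable permutation of $\Sigma^*$ that maps $0^*$ onto $L_j$ and the complement onto the complement, preserving $\prec$ on each part. Define a prefix machine $U'$ by $U'(p,r_j)=\phi_j(U(p,r_j'))$, and let it agree with $U$ under all other conditions. It is additively optimal, because
$$K_{U'}(x\mid r_j)=K_U(\phi_j^{-1}(x)\mid r_j')\le K_U(x\mid r_j)+O(1).$$
For $U'$, the distribution $\mu_{r_j}$ is the image of $\mu_{r_j'}$ under $\phi_j$. On $0^*$, the map $\phi_j$ fixes the words shorter than $P_j$ and sends the others to words of length at least $P_j$. A learner making fewer than $P_j$ steps thus has the same output distribution on the two targets. It cannot identify both with probability $2/3$. □

## 7. Conclusion

For constant or inverse polynomial failure probability, the sample complexity of learning $n$-state regular languages from simple positive examples is $\Theta(n\log n)$, and it is attained in time $O(n^{3+\alpha})$. By Theorem 2, no other choice of distributions on the positive examples can save more than a constant factor in the worst case. At bounded word length, the model reaches every class with a polynomial membership test.

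Two questions remain open. We have not determined the exact dependence on $\delta$ when it is smaller than every inverse polynomial in $n$. We also do not know whether a learner that only compares prefixes and suffixes, as Denis's does, can approach the optimal number of examples.
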